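# A Dimension-free Simulation Approach to Dynamic Programming with Gaussian Control Shocks

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that simulation can remove the dimension of a continuous decision from the cost of solving a nonconcave Bellman equation. The decision lies in a Euclidean ball of radius $R$ and is executed with a standard Gaussian shock, which the simulator may choose. Its direct cost is an increasing function of the lengths of $b$ blocks of coordinates. The dynamics and the bounded rewards are arbitrary measurable functions. For a fixed discount factor, the worst-case number of simulations needed to estimate the optimal value at a state to a small accuracy $\varepsilon$ is
$$\exp\Big\{\Theta\Big(\log\tfrac1\varepsilon\,\big(R^2+\log\tfrac1\varepsilon+\log b\big)\Big)\Big\},$$
whatever the dimensions of the state and the decision. For drift control of Brownian motion over a finite horizon, with a radial cost, a multilevel version needs only $O(\varepsilon^{-2-\eta})$ evaluations for any $\eta>0$, again in every dimension.

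**Keywords:** Bellman Equation, Continuous Decisions, Curse of Dimensionality, Random Operator, Multilevel Monte Carlo, Lower Bounds.

## 1 Introduction

We study how many simulations are needed to solve Bellman's equation when the decision is a long continuous vector. Rust (1997) showed that a random grid can break the curse of dimensionality when there are finitely many decisions; see Bray (2022) on the scope of that result. Polson and Sorensen (2010) combine a random grid with simulated annealing to treat continuous decisions. They leave two questions open: how to adapt the random operator to the current solution, and how to handle decision spaces of high dimension.

The second question faces a known obstacle. Each Bellman update contains a global optimization, and randomization does not make global optimization tractable (Nemirovski and Yudin, 1983; Rawat and Rust, 2026). We show that the obstacle disappears when a decision of bounded length acts through a Gaussian shock and has a radial cost. The optimal value can then be found with far fewer simulations than the decision has coordinates. No concavity or smoothness of the dynamics or rewards is needed.

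We prove three results.

1. In the model of Section 2, an adaptive random operator estimates the value with a number of simulations that depends on neither dimension. A near-optimal decision in $\mathbb R^n$ costs a further factor $n$ (Theorem 1). The result extends to arbitrary uniformly positive definite quadratic costs.
2. For a fixed discount factor, the exponent of this bound is optimal up to a constant, jointly in the accuracy, the radius and the number of cost blocks (Theorem 2). In particular, no bound polynomial in $n$ and $1/\varepsilon$ exists in discrete time.
3. For finite-horizon drift control of Brownian motion, with bounded controls and a radial cost, the value can be computed at nearly the Monte Carlo rate. The number of evaluations does not depend on the dimension (Theorem 3).

Theorem 1 is mainly a statement about simulations. Its arithmetic for the value is linear in $n$, but exponential in a power of $1/\varepsilon$. In Theorem 3 the arithmetic is polynomial as well.

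Earlier methods treat the decision space in other ways. Deterministic grids are exponential in both dimensions (Chow and Tsitsiklis, 1989). Kearns et al. (2002) and Beck et al. (2023) remove the curse in the state for finite decision sets, and discretizing a ball in $\mathbb R^n$ produces exponentially many decisions. Halman and Nannicini (2018) allow vector decisions in structured problems with a scalar state. For related work on meshes and on planning at one state, see Belomestny and Schoenmakers (2024) and the preprints arXiv:2612.24076 and arXiv:2612.32437. We know of no earlier bound that is independent of the decision dimension for nonconcave discrete-time problems of our kind.

In continuous time, an unconstrained control whose quadratic cost is matched to the noise leads to a linear equation (Kappen, 2005). Beyond that case, multilevel Picard methods have polynomial cost under Lipschitz conditions of maximum-norm type (Hutzenthaler et al., 2022). Controls in a ball give a Euclidean Lipschitz condition, under which these methods can suffer from the curse of dimensionality (Hutzenthaler and Nguyen, 2025). Theorem 3 covers the Euclidean case for Hamiltonians that depend on the gradient through a length.

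Several of our tools are borrowed. The reduction to the span of a few random gradients is the active subspace idea of Constantine et al. (2014). De et al. (2019, 2021) showed, in property testing, that gradients of a Gaussian-smoothed function can be used implicitly through correlated queries. Our one-step operator adapts that technique to optimization. The recursion over periods follows Kearns et al. (2002), and the residual corrections follow Halton (1962), Giles (2008) and Hutzenthaler et al. (2022). The lower bound combines matched priors (Cai and Low, 2011) with bounded indistinguishability (Bogdanov et al., 2016).

Section 2 sets out the model and the algorithm. Section 3 proves the upper and lower bounds. Section 4 treats periodic and continuous investment problems, and Section 5 concludes.

## 2 Bellman Optimality with Gaussian Shocks

The state $s$ lies in a standard Borel space. The agent chooses $d\in\mathbb R^n$ with $|d|\le R$, where $R\ge1$ and $|\cdot|$ is the Euclidean norm. The executed decision is
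$$y=d+Z,\qquad Z\sim\mathcal N(0,I_n).$$
A reward $r\in[0,1]$ and the next state $s'$ are drawn from an arbitrary measurable kernel $p(\cdot\mid s,y)$.

The agent also pays a known cost. The coordinates are divided into $b$ blocks, $d=(d^1,\dots,d^b)$, which may be empty and may depend measurably on $s$. The cost $c(s,d)$ is measurable in $s$ and vanishes at $d=0$. It is a continuous nondecreasing function of $|d^1|,\dots,|d^b|$. The case $b=1$ includes $c=0$ and $c\propto|d|^2$.

With discount factor $\beta\in(0,1)$ and utility normalized by $1-\beta$, Bellman's equation is
$$Q(s,d)=E\big[(1-\beta)r+\beta V(s')\big]-(1-\beta)c(s,d),\qquad V(s)=\max_{|d|\le R}Q(s,d).$$
The right side is continuous in $d$ and defines a contraction. It has a unique bounded measurable solution, and $0\le V\le1$.

A *simulation* is one draw from $p(\cdot\mid s,y)$ at a pair $(s,y)$ chosen by the algorithm. Thus the algorithm supplies the shock, as it can whenever the transition equation is available as a program.

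Below, $C$ denotes an absolute constant that may change from line to line. The vectors $Z,Z',Z_m,X_i$ and their variants are independent standard Gaussians. The norm $\|\cdot\|_p$ refers to standard Gaussian measure, and $\|\cdot\|$ is the operator norm.

### 2.1 Random Grids

A *sampler* $\psi$ is a randomized routine that takes $y\in\mathbb R^n$ and returns a number, using fresh randomness at each call. A Bellman update has the following form. We are given a sampler with values in $[0,1]$ and mean $f(y)$, and a block cost $c$. We must find
$$\mathrm{OPT}=\max_{|d|\le R}\{F(d)-c(d)\},\qquad F(d)=Ef(d+Z). \tag{1}$$
The usual random operator approximates $F(d)$ by
$$\frac1M\sum_{m=1}^M\psi(Z_m)\,e^{d\cdot Z_m-|d|^2/2}.$$
This is accurate for each fixed $d$, but it cannot be maximized when $n$ is large. A decision aligned with one grid point gives that point a weight of order $e^{R\sqrt n}$.

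We will restrict $d$ to a subspace of bounded dimension that is adapted to $f$. Finding this subspace would take a number of calls that grows with $n$. However, the operator needs only the inner products $d\cdot Z_m$, and these can be simulated directly.

### 2.2 Inner Products: Correlated Simulation

Define the *slope* and the *size* of a sampler by
$$v_\psi=E[\psi(Z)Z],\qquad \sigma_\psi=\big\|\,z\mapsto (E\psi(z)^2)^{1/2}\big\|_4 .$$
Cauchy–Schwarz gives $|v_\psi|\le\sigma_\psi$.

Fix an integer $J\ge1$. Let $\omega_0,\dots,\omega_J$ solve the Vandermonde system $\sum_i\omega_i(i/J)^p=1\{p=1\}$ for $0\le p\le J$. For $0<\rho\le1/2$, put $\rho_i=\rho i/J$ and define the sampler
$$D_\rho\psi(z)=\frac1\rho\sum_{i=0}^J\omega_i\,\psi\Big(\rho_iz+\sqrt{1-\rho_i^2}\,Z_i'\Big).$$
It makes $J+1$ calls to $\psi$. Lemma 1 shows that its mean is close to $v_\psi\cdot z$ for Gaussian $z$, in every dimension.

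### 2.3 Constructing the Reduced Operator

The construction has integer parameters $k,M$, a truncation level $\Lambda\ge1$, and parameters $\rho,\tau,h\le1/2$. Let $P_j$ be the projection onto block $j$.

1. Draw $X_1,\dots,X_k$ and define $\psi_i(z)=\psi((X_i+z)/\sqrt2)$, with slope $v_i$. Let $D_i(z)$ be the average of $\lceil\rho^{-4}\rceil$ calls to $D_\rho\psi_i(z)$, with $J=1$.

2. Draw a grid $Z_1,\dots,Z_M$. Compute $Y_m=\psi(Z_m)$ and the vector $\varphi_m\in\mathbb R^{kb}$ with entries
$$\varphi_m(i,j)=\frac{D_i(Z_m)-D_i(Z_m-2P_jZ_m)}{2\sqrt k}.$$
The index $j$ divides $\mathbb R^{kb}$ into $b$ blocks, so $c(a)$ is defined for $a\in\mathbb R^{kb}$.

3. Let $\hat G$ be the block-diagonal part of $M^{-1}\sum_m\varphi_m\varphi_m^\top$. Compute the Cholesky factorization $\hat G+\tau^2I=U^\top U$.

4. For $a\in\mathbb R^{kb}$, put $\theta=U^{-1}a$ and
$$\hat F(a)=\min\Big\{1,\ \frac1M\sum_{m=1}^MY_m\min\big(\Lambda,\ e^{\theta\cdot\varphi_m-\theta^\top\hat G\theta/2}\big)\Big\}.$$
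Return the maximum $\widehat{\mathrm{OPT}}$ of $\hat F(a)-c(a)$ over $a\in h\mathbb Z^{kb}$ with $|a|\le R$. Let $\hat a$ be a maximizer.

Let $A$ be the $kb\times n$ matrix with rows $k^{-1/2}(P_jv_i)^\top$. The vector $\varphi_m$ estimates $AZ_m$, and $a$ stands for the decision
$$d(a)=A^\top U^{-1}a .$$
Steps 1–4 never compute $A$. When an explicit decision is wanted, we add one step.

5. Estimate each $v_i$ by the average of $nM$ draws of $\psi_i(Z)Z$, which gives a matrix $\hat A$. Return the projection $\hat d$ of $\hat A^\top U^{-1}\hat a$ onto the convex set $\{d:|d^j|\le|\hat a^j|\text{ for all }j\}$.

### 2.4 Algorithm

Set $\hat V^{(0)}=0$. At a state $s$, define a sampler as follows. On input $y$, it draws $(r,s')\sim p(\cdot\mid s,y)$, makes a fresh run of $\hat V^{(g)}(s')$, and returns
$$(1-\beta)r+\beta\hat V^{(g)}(s').$$
Steps 1–4, applied to this sampler and the cost $(1-\beta)c(s,\cdot)$, define $\hat V^{(g+1)}(s)$. To act at $s$, we also run Step 5 at the top level of the recursion.

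## 3 Dimension-free Convergence Properties

### 3.1 Properties of the Reduced Operator

Write $T_\rho f(z)=Ef(\rho z+\sqrt{1-\rho^2}Z)$. This operator multiplies the Hermite component of $f$ of degree $p$ by $\rho^p$. We use Nelson's (1973) inequality $\|T_{1/\sqrt3}f\|_4\le\|f\|_2$.

**Lemma 1.** *There is a constant $C_J$, depending only on $J$, such that $D_\rho\psi$ has size at most $C_J\sigma_\psi/\rho$ and*
$$\big\|\,z\mapsto ED_\rho\psi(z)-v_\psi\cdot z\,\big\|_4\le C_J\,\rho^J\sigma_\psi .$$

**Proof.** The $i$th call has second moment $T_{\rho_i}(E\psi^2)(z)$, whose $L^2$ norm is at most $\sigma_\psi^2$. Minkowski's inequality gives the bound on the size.

Let $f=\sum_pf_p$ be the Hermite expansion of the mean of $\psi$, so that $f_1(z)=v_\psi\cdot z$. The mean of $D_\rho\psi$ is $\sum_pm_pf_p$, where $m_p=\rho^{p-1}\sum_i\omega_i(i/J)^p$. For $p\le J$ we have $m_p=1\{p=1\}$. The error is therefore $T_{1/\sqrt3}\sum_{p>J}3^{p/2}m_pf_p$. Since $\sqrt3\rho<1$, each coefficient $3^{p/2}|m_p|$ in this sum is at most $C_J\rho^J$. Now apply Nelson's inequality and $\|f\|_2\le\sigma_\psi$. ∎

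**Lemma 2.** *Let $0<\eta\le1/2$ and $W=be^{R^2}/\eta$. The parameters can be chosen so that*
$$E|\widehat{\mathrm{OPT}}-\mathrm{OPT}|\le\eta,\qquad E[F(\hat d)-c(\hat d)]\ge\mathrm{OPT}-\eta .$$
*Steps 1–4 make at most $W^C$ calls and search at most $\exp(W^C)$ lattice points. Step 5 makes at most $nW^C$ calls.*

**Proof.** Since $\nabla F(d)=E[f(d+Z)Z]$, the function $F$ is 1-Lipschitz. Comparison with $a=0$ shows that $\widehat{\mathrm{OPT}}\in[0,1]$ and $c(\hat a)\le1$. Also $\mathrm{OPT}\in[0,1]$. The matrix $G=AA^\top$ is block diagonal, and $\operatorname{tr}G\le1$ because $|v_i|\le1$.

*Reduction to a subspace.* Let $v(x)=E[f((x+Z)/\sqrt2)Z]$, so that $v_i=v(X_i)$. This is the gradient of $x\mapsto Ef((x+Z)/\sqrt2)$. Hence, for a standard Gaussian $X$,
$$\nabla F(d)=\sqrt2\,E\,v(X+\sqrt2d)=\sqrt2\,E\big[v(X)\,e^{\sqrt2d\cdot X-|d|^2}\big].$$
Put $\Sigma=E\,v(X)v(X)^\top$. By Cauchy–Schwarz, for $|d|\le R$ and every $w\in\mathbb R^n$,
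$$|\nabla F(d)\cdot w|\le\sqrt2\,e^{R^2}(w^\top\Sigma w)^{1/2}. \tag{2}$$

The empirical matrix $\hat\Sigma=k^{-1}\sum_iv_iv_i^\top$ satisfies $E\|\hat\Sigma-\Sigma\|\le k^{-1/2}$, by computing its variance in the Frobenius norm. Cauchy–Schwarz over the blocks gives $\hat\Sigma\preceq bA^\top A$. Define
$$\Pi=A^\top(G+2\tau^2I)^{-1}A .$$
This matrix is block diagonal, and $0\preceq\Pi\preceq I$. The singular values of $A(I-\Pi)$ have the form $2\tau^2x/(x^2+2\tau^2)\le\tau$. Integrating (2) along the segment from $\Pi d$ to $d$ gives
$$\sup_{|d|\le R}|F(d)-F(\Pi d)|\le\Delta_1:=\sqrt2\,Re^{R^2}\big(\|\hat\Sigma-\Sigma\|+b\tau^2\big)^{1/2}. \tag{3}$$

*The estimated geometry.* Both $Z_m$ and $Z_m-2P_jZ_m$ are standard Gaussian and independent of the $X_i$. By Lemma 1, the mean square error of $D_i$ at either point is at most $C\rho^2$. Hence $E|\varphi_m-AZ_m|^2\le Cb\rho^2$.

Assume $b\rho^2\le1$. We have $E|AZ|^4\le3$ and $\|xx^\top-yy^\top\|_F\le|x-y|(2|y|+|x-y|)$. Therefore
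$$E|\varphi_m-AZ_m|\le\zeta,\qquad E\|\hat G-G\|\le\zeta,\qquad\zeta:=C\big(\sqrt b\,\rho+M^{-1/2}\big).$$

Let $\mathcal E$ be the event $\|\hat G-G\|\le\tau^2$. It fails with probability at most $\zeta/\tau^2$. On $\mathcal E$ we have $G\preceq U^\top U\preceq G+2\tau^2I$ in every block, with two consequences.

(a) $|d(a)^j|\le|a^j|$ for all $a$ and $j$. In particular, the linear map $a\mapsto d(a)$ is 1-Lipschitz.

(b) For any $d$, the vector $a=U(G+2\tau^2I)^{-1}Ad$ satisfies $d(a)=\Pi d$ and $|a^j|\le|d^j|$ for all $j$.

*The sampling error.* Condition on the $X_i$. Let $\mathcal D$ be the ball of radius $R$ in the row space of $A$. This space has dimension at most $kb$ and is independent of the grid. For $d\in\mathcal D$, put
$$\tilde F(d)=\frac1M\sum_mY_m\min\big(\Lambda,e^{d\cdot Z_m-|d|^2/2}\big).$$
The untruncated weight has second moment at most $e^{R^2}$, so $|E\tilde F(d)-F(d)|\le e^{R^2}/\Lambda$.

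We use the contraction inequality (Ledoux and Talagrand, 1991, Theorem 4.12). It states that applying $\Lambda$-Lipschitz maps that vanish at zero multiplies the expected supremum of an absolute Rademacher sum by at most $2\Lambda$. Apply it, after symmetrization, to the maps $x\mapsto Y_m(\min(\Lambda,e^x)-1)$. This gives
$$E\sup_{\mathcal D}|\tilde F-E\tilde F|\le\frac{4\Lambda(R\sqrt{kb}+R^2/2)+1}{\sqrt M}\le7\Lambda R^2\sqrt{kb/M}.$$

For $|a|\le R$ we have $|\theta|\le R/\tau$. The exponents in $\hat F(a)$ and $\tilde F(d(a))$ thus differ by at most
$$\frac R\tau|\varphi_m-AZ_m|+\frac{R^2}{2\tau^2}\|\hat G-G\|.$$
On $\mathcal E$ we have $d(a)\in\mathcal D$. Truncation at 1 can only move an estimate towards $F$. So $\Delta_2:=1_{\mathcal E}\sup_{|a|\le R}|\hat F(a)-F(d(a))|$ satisfies
$$E\Delta_2\le e^{R^2}/\Lambda+7\Lambda R^2\sqrt{kb/M}+2\Lambda R^2\zeta/\tau^2. \tag{4}$$

*The value.* Work on $\mathcal E$. By (a) and the monotonicity of $c$, we have $\widehat{\mathrm{OPT}}\le\mathrm{OPT}+\Delta_2$.

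For the reverse inequality, apply (b) to an optimal $d$ and round each coordinate of $a$ towards zero. Rounding increases no block length. With (3), we obtain
$$\widehat{\mathrm{OPT}}\ge\mathrm{OPT}-\Delta_1-h\sqrt{kb}-\Delta_2 .$$
Consequently,
$$E|\widehat{\mathrm{OPT}}-\mathrm{OPT}|\le\sqrt2Re^{R^2}(k^{-1/2}+b\tau^2)^{1/2}+h\sqrt{kb}+E\Delta_2+\zeta/\tau^2. \tag{5}$$
Choose $\Lambda,k,1/\tau,1/h,1/\rho,M$, in this order, to be sufficiently large absolute powers of $\lceil W\rceil$. By (4), the right side of (5) is then at most $\eta/4$. We can also ensure that $R/(\tau\sqrt M)\le\eta/2$. The counts of calls and lattice points follow.

*The decision.* Each estimated slope has mean square error at most $1/M$, so $E\|\hat A-A\|\le M^{-1/2}$. On $\mathcal E$, the point $d(\hat a)$ lies in the set onto which we project. Hence $|\hat d-d(\hat a)|\le(R/\tau)\|\hat A-A\|$. Since $c(\hat d)\le c(\hat a)$,
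$$F(\hat d)-c(\hat d)\ge\widehat{\mathrm{OPT}}-\Delta_2-(R/\tau)\|\hat A-A\|.$$
Off $\mathcal E$ the loss is at most 2. The expected loss is therefore at most twice the right side of (5) plus $R/(\tau\sqrt M)$, which is at most $\eta$. ∎

### 3.2 Convergence

In counting arithmetic, we charge one unit for a scalar random draw, an elementary function or an evaluation of a model primitive.

**Theorem 1.** *Consider any model of Section 2. For $0<\varepsilon<1$, put*
$$\ell=\log\frac8{(1-\beta)\varepsilon},\qquad N=\exp\Big\{\frac{C\ell\,(R^2+\ell+\log b)}{1-\beta}\Big\}.$$

*(i) At any state $s$, the algorithm uses at most $N$ simulations and returns an estimate with $E|\hat V(s)-V(s)|\le\varepsilon$.*

*(ii) With at most $nN$ simulations per decision, it implements a randomized stationary policy whose value is at least $V-\varepsilon$ at every state.*

*The arithmetic is at most $N(n+N')$ in (i) and $nN(n+N')$ in (ii), where $N'=\exp\{(be^{R^2+\ell})^C\}$.*

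**Proof.** Let $e_g=\sup_sE|\hat V^{(g)}(s)-V(s)|$. The mean of the sampler in Section 2.4 is uniformly within $\beta e_g$ of $E[(1-\beta)r+\beta V(s')\mid s,y]$. The objective in (1) is therefore uniformly within $\beta e_g$ of $Q(s,\cdot)$. Lemma 2 gives $e_{g+1}\le\beta e_g+\eta$, and so
$$e_g\le\beta^g+\eta/(1-\beta).$$

Take $\eta=(1-\beta)^2\varepsilon/8$ and $g=\lceil\ell/(1-\beta)\rceil$. Then $e_g\le(1-\beta)\varepsilon/4$. The recursion uses at most $(2W^C)^g$ simulations, and $\log W\le R^2+2\ell+\log b$. This proves (i).

For (ii), run Steps 1–5 on the sampler built from $\hat V^{(g)}$. At every state,
$$EQ(s,\hat d)\ge V(s)-\eta-2e_g\ge V(s)-(1-\beta)\varepsilon .$$
Iterating this inequality along the policy gives a total loss of at most $\varepsilon$.

Each use of Steps 1–4 takes $nW^C+\exp(W^C)$ operations, and Step 5 takes $n^2W^C$. The bounds on arithmetic follow. ∎

### 3.3 A Matching Lower Bound

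**Theorem 2.** *Fix $\beta\in(0,1)$. There are $c_\beta,\varepsilon_\beta>0$ such that the following holds for all $\varepsilon\le\varepsilon_\beta$, $R\ge1$ and $b\ge1$. An algorithm that estimates $V(s)$ with mean absolute error at most $\varepsilon$ in every model with these parameters needs at least*
$$\exp\Big\{c_\beta\log\tfrac1\varepsilon\,\big(R^2+\log\tfrac1\varepsilon+\log b\big)\Big\}$$
*simulations in the worst case. The bound $\exp\{c_\beta\log^2(1/\varepsilon)\}$ already holds with $c=0$, $R=1$ and $n=\lceil\varepsilon^{-1/4}\rceil$.*

The proof uses two priors that give different optimal values but cannot be told apart by $\sqrt n$ observations.

Let $w$ be the probability density proportional to $(\sin(x/4)/x)^4$. Its characteristic function $\hat w$ is a multiple of the fourfold convolution of the indicator of $[-1/4,1/4]$. Thus $\hat w\ge0$, and $\hat w$ vanishes outside $(-1,1)$. Let $\nu_0$ and $\nu_1$ have densities $w(x)(1+\cos2x)$ and $w(x)(1-\cos2x)$. Their characteristic functions are
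$$\chi_{0},\chi_1=\hat w(t)\pm\tfrac12\big(\hat w(t-2)+\hat w(t+2)\big).$$

These functions agree on $[-1,1]$. In particular, the two laws have the same finite variance $\varsigma^2$. On the other hand, $E|\xi|^{4/3}$ is a positive multiple of $\int_0^\infty(1-\chi(t))t^{-7/3}dt$. The numbers $\mu_\iota=(E_{\nu_\iota}|\xi|^{4/3})^{3/4}$ therefore satisfy $\mu_1>\mu_0$.

For a decision $d$, let $x\in\{-1,1\}^n$ have independent coordinates with means $m_j=e^{-1/2}\sin d_j$. For $\xi\in\mathbb R^n$, define
$$\Gamma_n(\xi)=\max_{|d|\le R}\Big\{\tfrac12E\sin\frac{x\cdot\xi}{\sqrt n}-25n\sum_jm_j^4\Big\}\in[0,\tfrac12].$$
Let $\gamma_n$ be the mean of $\Gamma_n$ under $\nu_1^{\otimes n}$ minus its mean under $\nu_0^{\otimes n}$.

**Lemma 3.** *The maximum defining $\Gamma_n$ is attained with $|d|\le1$, and $\gamma_n$ converges to a positive absolute constant $\gamma$.*

**Proof.** The objective is negative unless $n\sum_jm_j^4\le1/50$. Any vector $m$ satisfying this inequality has $|m|^2\le50^{-1/2}$ and $\max_j|m_j|\le n^{-1/4}$. It is produced by $d_j=\arcsin(e^{1/2}m_j)$, for which
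$$|d|^2\le(\pi^2e/4)\,50^{-1/2}<1.$$

Let $\xi_1,\xi_2,\dots$ be independent with law $\nu_\iota$, and put $v_j=\xi_j/\sqrt n$. Almost surely, $\max_{j\le n}|v_j|\to0$ and $|v|^2\to\varsigma^2$. We have $Ee^{ix\cdot v}=\prod_j(\cos v_j+im_j\sin v_j)$, and
$$\log(\cos v_j+im_j\sin v_j)=-v_j^2/2+im_jv_j+O\big(v_j^2(|v_j|+|m_j|)\big).$$
Hence $E\sin(x\cdot v)=e^{-\varsigma^2/2}\sin(m\cdot v)+o(1)$, uniformly over the relevant $m$.

The limiting objective is also negative outside this set of $m$, so we may maximize it over all of $\mathbb R^n$. By Hölder's inequality and its equality case, the minimum of $n\sum_jm_j^4$ subject to $m\cdot v=u$ is $u^4/(n^{-1}\sum_j|\xi_j|^{4/3})^3$. Therefore, almost surely,
$$\Gamma_n(\xi)\to\max_u\big\{\tfrac12e^{-\varsigma^2/2}\sin u-25u^4/\mu_\iota^4\big\}.$$
The maximizer is nonzero, so this limit is strictly increasing in $\mu_\iota$. Bounded convergence completes the proof. ∎

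**Proof of Theorem 2.** We prove one bound for each term of the exponent and take the largest. In each case the states form a finite tree with absorbing leaves. The algorithm is told everything except the leaf rewards.

*The accuracy term.* Take $n$ large enough that $\gamma_n\ge\gamma/2$. Put
$$\delta_0=\frac{1-\beta}{3000\,n^2},\qquad\delta_t=(\beta\gamma_n)^t\delta_0 .$$
The tree has height $T$. The children of an internal node are indexed by $(x,i)\in\{-1,1\}^n\times\{1,\dots,L\}$, where $L$ will be large. Given $y$, the index $i$ is uniform and the $x_j$ are independent with means $\sin y_j$. Given $d$, the $x_j$ are then independent with means $m_j$.

Define
$$q(y)=e^{-2}\big(\tfrac38-\tfrac12e^2\cos2y+\tfrac18e^8\cos4y\big).$$
Then $|q|\le51$ and $Eq(d_j+Z_j)=e^{-2}\sin^4d_j=m_j^4$. There is no cost, and the reward at a node of height $t+1$ is
$$r=\frac12-\frac{25\beta\delta_tn}{1-\beta}\sum_jq(y_j)\ \in[0,1].$$

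Label the nodes from the root downwards. A node with label $\iota\in\{0,1\}$ draws its own $\xi\sim\nu_\iota^{\otimes n}$. It then labels its children independently, giving child $(x,i)$ the label 1 with probability
$$\tfrac12\big(1+\sin(x\cdot\xi/\sqrt n)\big).$$
A leaf with label $\iota$ pays $\iota\delta_0$ in every period.

Let $V_{t,L}^\iota$ be the expected optimal value of a node of height $t$ with label $\iota$. We claim that these numbers have limits $V_t^\iota$ as $L\to\infty$, and that $V_t^1-V_t^0=\delta_t$. This is clear for $t=0$.

At a node of height $t+1$, condition on $\xi$. For each $x$, the values of the $L$ children $(x,i)$ are independent, lie in $[0,1]$, and have mean
$$V_{t,L}^0+\tfrac12\big(V_{t,L}^1-V_{t,L}^0\big)\big(1+\sin(x\cdot\xi/\sqrt n)\big).$$
The largest deviation of the $2^n$ averages from their means has expectation at most $2^n/\sqrt L$. The value of the node is a $\beta$-Lipschitz function of these averages in the maximum norm. Bellman's equation thus gives, in the limit,
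$$V_{t+1}^\iota=\frac{1-\beta}2+\beta\Big(V_t^0+\frac{\delta_t}2\Big)+\beta\delta_t\,E_{\nu_\iota^{\otimes n}}\Gamma_n .$$
The claim follows.

Now put $p=\lfloor\sqrt n\rfloor+1$. Consider at most $p-1$ children of a node. The probability of any pattern of their labels is a linear combination of terms $Ee^{iu\cdot\xi}$ with $\max_j|u_j|\le1$. It therefore does not depend on the label of the node.

It follows by induction that the labels of any set of fewer than $p^t$ leaves below a node of height $t$ have a law that does not depend on the node's label. Indeed, the subtrees are independent given the children's labels. At most $p-1$ of them contain $p^{t-1}$ or more of the chosen leaves. In each of the others, the law of the chosen leaves does not depend on the child's label.

Suppose an algorithm makes fewer than $p^T$ simulations. Fix its own randomness and that of the known transitions. Each possible transcript then specifies the labels of fewer than $p^T$ leaves. The output consequently has the same law under both root labels. Accuracy $\varepsilon$ forces $V_{T,L}^1-V_{T,L}^0\le2\varepsilon$, which is false for large $L$ if $\delta_T\ge3\varepsilon$. Thus
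$$\delta_0(\beta\gamma/2)^T\ge3\varepsilon\quad\Longrightarrow\quad\text{at least }n^{T/2}\text{ simulations are needed.} \tag{6}$$

For $n=\lceil\varepsilon^{-1/4}\rceil$, the number $\delta_0$ is of order $(1-\beta)\sqrt\varepsilon$. We may then take $T\ge c_\beta\log(1/\varepsilon)$, which gives the bound $\exp\{c_\beta\log^2(1/\varepsilon)\}$.

*The block term.* We may assume that $b$ exceeds a large constant, since otherwise the first bound suffices. Use the same tree with $n=b$, $\delta_0=1$ and zero internal rewards. At height $t+1$, charge the cost
$$c(s,d)=\frac{25\beta\delta_tn}{1-\beta}\sum_je^{-2}\sin^4\big(\min(|d_j|,\pi/2)\big).$$
The $j$th summand is at least $m_j^4$, with equality when $|d|\le1$. By Lemma 3, the same function $\Gamma_n$ appears in Bellman's equation. Now (6) gives the bound $b^{\,c_\beta\log(1/\varepsilon)}$.

*The radius term.* We may assume that $R\ge2$. Take an $n$-ary tree with $n=\lfloor e^{R^2/4}\rfloor$, no cost and no internal rewards. The next child is $\arg\max_jy_j$. The decision of length $R$ along coordinate $j$ reaches child $j$ with probability at least $1-\frac n2e^{-R^2/4}\ge\frac12$.

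Let $T$ be the largest height with $(\beta/2)^T\ge8\varepsilon$. If every leaf pays 0, the root has value 0. If one leaf pays 1, its value is at least $8\varepsilon$.

Suppose an algorithm makes at most $n^T/4$ simulations. In the first model, some leaf is queried with probability at most $1/4$. The output exceeds $4\varepsilon$ with probability at most $1/4$. When that leaf pays 1, the output is therefore at most $4\varepsilon$ with probability at least $1/2$. The mean error is then at least $2\varepsilon$, a contradiction. This gives the bound $\exp\{c_\beta R^2\log(1/\varepsilon)\}$. ∎

The factor $n$ in Theorem 1(ii) is also necessary. Consider one period with reward $1\{v\cdot y>0\}$, where $v$ is uniform on $\{\pm n^{-1/2}\}^n$, followed by zero rewards. Given its own randomness, an algorithm making $q$ simulations has at most $2^q$ possible outputs. The sub-Gaussian maximal inequality gives $E(v\cdot\hat d)_+\le R\sqrt{2(q+1)/n}$. Its expected reward exceeds $1/2$ by at most this amount, while the optimum exceeds $0.84$. A loss of at most $(1-\beta)/4$ thus requires $q+1\ge n/(CR^2)$.

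## 4 Application: Stochastic Investment in Many Activities

Consider a firm whose state includes the log capital stocks of $n$ activities. Investment shifts the mean growth rates, and growth is subject to Gaussian shocks. Profits may involve thresholds, complementarities and increasing returns.

### 4.1 Case I: Periodic Investment

Let $s'=\mu(s)+\sigma(s)(d+Z)$, where $\mu$ and $\sigma$ are measurable and profits lie in $[0,1]$. Investment is unconstrained and carries a known adjustment cost $d^\top K(s)d$. The eigenvalues of $K(s)$ may all be different.

**Corollary.** *Suppose $K$ is measurable and $K(s)\succeq\alpha I$ for some $\alpha>0$. Then the bounds on simulations in Theorem 1 hold with $R^2=\max\{1,1/(\alpha(1-\beta))\}$ and with the term $\log b$ omitted.*

**Proof.** In a Bellman update with continuation values in $[0,1]$, a decision with $(1-\beta)d^\top Kd>1$ is worse than $d=0$. All other decisions satisfy $|d|\le R$.

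The shock is rotation invariant, so at each state we may work in an eigenbasis of $K(s)$. Put $\delta=(1-\beta)\varepsilon/4$. Collect the eigenvalues above $1/((1-\beta)\delta^2)$ in one block, and raise them all to the largest. Round each remaining eigenvalue up to the next number of the form $\alpha(1+\delta)^j$. This gives a larger cost, with at most $2+2\delta^{-1}\log(R^2/\delta^2)$ blocks. Hence $\log b\le C(R^2+\ell)$.

Take a decision with $(1-\beta)d^\top Kd\le1$ and delete its component in the top block. This moves it by at most $\delta$. Its new normalized cost exceeds the original one by at most $\delta$. Since $F$ in (1) is 1-Lipschitz, the two Bellman operators differ by at most $2\delta$, and their fixed points by at most $\varepsilon/2$.

Apply Theorem 1 to the rounded model with accuracy $\varepsilon/2$. Any policy does at least as well under the original, smaller cost. ∎

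### 4.2 Case II: Continuous Investment

Now let the state follow $dX=B(t,X)\,d_t\,dt+dW$ in $\mathbb R^n$, where $W$ is a standard Brownian motion, $|d_t|\le R$ and $\|B\|\le1$. The running payoff is $r(t,X,|d_t|)$ and the terminal payoff is $\Phi(X)$. With $t$ denoting the time to go, Bellman's equation is
$$\partial_tu=\tfrac12\Delta u+H\big(t,x,|B^\top\nabla u|\big),\qquad u(0,\cdot)=\Phi,$$
where $H(t,x,z)=\sup_{0\le a\le R}\{az+r(t,x,a)\}$. We use its integral form,
$$u(t,x)=E\,\Phi(x+\sqrt tZ)+\int_0^tE\,h(t-\tau,x+\sqrt\tau Z)\,d\tau, \tag{7}$$
in which $h(t,x)=H(t,x,z(t,x))$ and $z=|B^\top\nabla u|$. Each update now requires only the length of a slope. This allows us to combine correlated simulation with residual correction.

**Theorem 3.** *Let $\Phi$ be 1-Lipschitz, and let $B$ be measurable with $\|B\|\le1$. Let $H$ be measurable, $R$-Lipschitz in $z$ with $R\ge1$, and satisfy $|H(t,x,0)|\le1$. Then (7) has a unique solution on $[0,T]$ with bounded gradient.*

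*For all $\eta,\varepsilon\in(0,1)$, the value $u(T,x)$ can be estimated with root mean square error $\varepsilon$ from an expected number of evaluations of $\Phi,H,B$ at most*
$$C_\eta\,e^{C_\eta R^2T}\,\varepsilon^{-2-\eta}.$$
*The constant $C_\eta$ depends only on $\eta$. The expected arithmetic is at most this bound times $O(n)$ when $B=I$, and times $O(n^3)$ in general.*

**Proof.** Fix $J=\lceil7/\eta\rceil$. We use a small absolute constant $\nu\le1$ and a small $\kappa\le1/4$ that depends only on $J$. Put $\lambda=\pi R^2/\kappa^2$, so that
$$R\int_0^\infty\tau^{-1/2}e^{-\lambda\tau}d\tau=\kappa .$$

*The fixed point.* Differentiating the Gaussian density in (7) gives, for $t>0$,
$$z(t,x)=\Big|B^\top\Big(t^{-1/2}E[\Phi(x+\sqrt tZ)Z]+\int_0^t\tau^{-1/2}E[h(t-\tau,x+\sqrt\tau Z)Z]\,d\tau\Big)\Big|. \tag{8}$$
The first vector in parentheses is an average of $\nabla\Phi$, so its length is at most 1. As a function of $z$, the right side is a $\kappa$-contraction in the norm $\sup_{t,x}e^{-\lambda t}|z(t,x)|$. Its fixed point defines $u$ through (7). This proves existence and uniqueness, and it gives
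$$z(t,x)\le\frac{1+\kappa}{1-\kappa}\,e^{\lambda t}\le2e^{\lambda t}.$$

We construct nonnegative estimators $\hat z^{(g)}$ such that, for all $(t,x)$,
$$\big(E|\hat z^{(g)}(t,x)-z(t,x)|^2\big)^{1/2}\le2^{1-g}e^{\lambda t}. \tag{9}$$
Start with $\hat z^{(0)}=0$. Suppose the estimators with index below $g$ have been constructed, and write $\hat h^{(j)}=H(\cdot,\cdot,\hat z^{(j)})$.

*Residual samplers.* Fix $(t,x)$. On input $w$, form $\tilde w=Bw+B'Z'$, where $B=B(t,x)$ and $B'B'^\top=I-BB^\top$. Draw $\tau$ with density $\sqrt{\lambda/\pi}\,\tau^{-1/2}e^{-\lambda\tau}$, and put $\Omega=\sqrt{\pi/\lambda}\,e^{\lambda\tau}1\{\tau<t\}$. Define
$$\psi_0(w)=\frac{\Phi(x+\sqrt t\,\tilde w)-\Phi(x+\sqrt tZ'')}{\sqrt t}+\Omega\,\hat h^{(0)}(t-\tau,x+\sqrt\tau\,\tilde w),$$
$$\psi_j(w)=\Omega\,\big(\hat h^{(j)}-\hat h^{(j-1)}\big)(t-\tau,x+\sqrt\tau\,\tilde w),\qquad1\le j<g .$$

For the rest of the construction, measure these samplers, $z(t,x)$ and its estimates in units of $2^{1-g}e^{\lambda t}$.

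By (9), the sampler $\psi_j$ has size at most $\sigma_j:=3\kappa2^{g-j}$ for $j\ge1$. A centered Lipschitz function of a Gaussian vector has a fourth moment bounded independently of the dimension. Thus $\psi_0$ has size at most $\sigma_0:=C2^g$.

Let $v$ be the sum of the slopes of the $\psi_j$. For Gaussian $w$, the vector $\tilde w$ is standard Gaussian and $E[w\mid\tilde w]=B^\top\tilde w$. The residuals telescope, so $v$ is the vector whose length appears in (8), with $h$ replaced by $E\hat h^{(g-1)}$. By (9),
$$\big|\,|v|-z(t,x)\big|\le2\kappa .$$

*Estimating the length.* First compute a pilot value $a=\max\{1,\hat z^{(g-1)}(t,x)\}$. Set
$$\rho_j=c_J\big(\nu4^{-(g-j)}\big)^{1/J},\qquad m_j=C_J'\,\sigma_j^2\rho_j^{-2}\,2^{(g-j)/J}/a^2 .$$
Draw independent Poisson variables $N_j$ with means $m_j$. Using independent calls, define the sampler
$$Y(w)=\sum_{j<g}\frac1{m_j}\sum_{i=1}^{N_j}D_{\rho_j}\psi_j(w).$$

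Its mean $\bar Y(w)$ does not depend on $a$. Its variance given $w$ and $a$ is $\sum_jE[D_{\rho_j}\psi_j(w)^2]/m_j$. By Lemma 1, we can take $c_J$ small and $C_J'$ large so that
$$\|\bar Y(w)-v\cdot w\|_4\le\nu,\qquad\|\operatorname{Var}(Y(w)\mid a)\|_2\le a^2 .$$
Put $\bar z=\|\bar Y\|_2$. Then $|\bar z-|v||\le\nu$ and $\|\bar Y\|_4\le2\bar z+3$. Also, by (9),
$$E(a-\bar z)^2\le(1+2+2\kappa+\nu)^2\le25 .$$

Draw $M=\lceil a^2/\nu^2\rceil$ Gaussian points. At each one, multiply the results of two independent calls to $Y$. Let $S$ be the average of these products, and return $\hat z^{(g)}=\sqrt{\max(S,0)}$. Since $a\ge1$,
$$E[S\mid a]=\bar z^2,\qquad\operatorname{Var}(S\mid a)\le\frac{(\|\bar Y\|_4^2+a^2)^2}M\le\frac{C\nu^2(\bar z+a)^4}{a^2}.$$

There are two cases.

- If $\bar z/2\le a\le2\bar z$, use $(\hat z^{(g)}-\bar z)^2\le(S-\bar z^2)^2/\bar z^2$. The conditional mean square error is at most $C\nu^2$.
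- Otherwise $\bar z+a\le3|a-\bar z|$. Use $(\hat z^{(g)}-\bar z)^2\le|S-\bar z^2|$. The conditional mean square error is at most $C\nu(a-\bar z)^2$.

Averaging over $a$ gives $E(\hat z^{(g)}-\bar z)^2\le C\nu$. The total root mean square error is at most $\sqrt{C\nu}+\nu+2\kappa$. This is at most 1 for a small absolute $\nu$, which proves (9).

*The work.* Count each evaluation and each vector or matrix operation as one unit. Let $K_g$ be the supremum over $(t,x)$ of the expected work for $\hat z^{(g)}(t,x)$.

Given $a$, the expected number of calls to $\psi_j$ is $2(J+1)Mm_j$. Since $M\le2a^2/\nu^2$, the pilot value cancels. The number of calls is thus at most $C_J\kappa^22^{(2+5/J)(g-j)}$ for $j\ge1$, and at most $C_J2^{(2+5/J)g}$ for $j=0$. The remaining overhead is $O(g\,EM)=O(g4^g)$. Hence
$$K_g\le K_{g-1}+C_J2^{(2+5/J)g}+C_J\kappa^2\sum_{j=1}^{g-1}2^{(2+5/J)(g-j)}(K_j+K_{j-1}+1),$$
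where $C_J$ does not depend on $\kappa$.

Choose $\kappa$ so that $3C_J\kappa^2\sum_{i\ge1}2^{-i/J}\le1/2$. Induction then gives $K_g\le K2^{(2+6/J)g}$ with $K=\max\{1,K_0,4C_J\}$, because the three terms contribute at most $1/4$, $1/4$ and $1/2$ of this bound.

*The value.* In (7), take $t=T$ and draw $\tau$ uniformly on $(0,T)$. Replace $h$ by
$$\hat h^{(0)}+\sum_{j=1}^g\big(\hat h^{(j)}-\hat h^{(j-1)}\big),$$
and include $\Phi$ in term 0. The bias is at most $2TRe^{\lambda T}2^{-g}$. Term 0 has standard deviation at most $\sqrt T+T$. Term $j\ge1$ has standard deviation at most $6TRe^{\lambda T}2^{-j}$.

Average term $j$ over $(g+1)4^{g-j}$ independent draws. The root mean square error is at most $Ce^{(\lambda+R^2)T}2^{-g}$, and the expected work is at most $C_J2^{(2+7/J)g}$. Taking the least $g$ for which the error bound is at most $\varepsilon$ proves the theorem. ∎

## 5 Conclusion

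When a decision of bounded length acts through a Gaussian shock and has a radial or uniformly positive definite quadratic cost, its dimension does not enter the number of simulations needed to find the optimal value. The random operator adapts to a small subspace of decisions without ever computing that subspace. For a fixed discount factor, we have determined the logarithm of the discrete-time complexity up to a constant. For controlled Brownian motion with a radial cost, residual correction gives nearly the Monte Carlo rate.

We have not optimized the constants, and the discrete-time algorithm is not practical as it stands. Two questions remain open. The first is the sharp dependence on the discount factor as $\beta\to1$. The second is whether Theorem 3 extends to state-dependent volatility.
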